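# The Price of Bandwidth Selection in Univariate Local Polynomial Regression, up to Constants, for Every Design and Weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how much conditional weighted mean integrated square error is lost because the amount of smoothing must be chosen from the data. The setting is regression on an interval, with Gaussian errors of known variances and a fit of fixed degree. The sample size, the design points and the weight measure are arbitrary, and the constants do not depend on them. An estimator with risk $r$ at the zero function has, on each Hölder class, maximal risk at least of order $r+R+\Omega(\log(e+R/r))$. Here $R$ is the minimax risk of the class and $\Omega$ is its two-point separation function. A variable bandwidth selector attains this order simultaneously for all Hölder constants below an arbitrary bound. If the exponent is also unknown, within a range compatible with the degree, a further factor appears inside the logarithm, and we show that it cannot be omitted in general.

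*Key words and phrases.* Adaptive estimation, bandwidth selection, conditional MISE, covariate shift, local linear regression.

*Abbreviated title:* Price of bandwidth selection.

## 1 Introduction

A local linear or local polynomial fit is only as good as its bandwidth, and a good bandwidth depends on the curve being estimated. The basic question about any automatic choice is how much accuracy is lost by not knowing that curve's smoothness.

For regular designs the classical answer is that almost nothing is lost; see Härdle and Marron (1985) on cross-validation and Ruppert, Sheather and Wand (1995) on plug-in rules. Huang and Fan (1996) take as their criterion the weighted mean integrated square error (MISE) conditional on the design. Following Fan and Gijbels (1995), they use exact bias and variance formulas, so that the design density need not be estimated. Their theory still requires this density to be twice differentiable and bounded away from zero. The criterion itself makes sense for clustered, discrete or sparse designs, and for a weight placed where there are few data. The last situation is now called covariate shift.

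In this generality selection is not always free. For estimation at a point it costs a power of $\log n$ (Lepski (1990), Brown and Low (1996)), and Cai and Low (2005b) give a general theory for linear functionals. The work closest to ours is Cai and Low (2005a), who connect pointwise and global adaptation in white noise by taking a weight on a shrinking interval. A cost under integrated loss also arises in ill-posed inverse problems (Tsybakov (2000), Cavalier and Golubev (2006)).

For irregular designs, Guerre (2000) and Gaïffas (2005) use bandwidths based on local counts, and Gaïffas (2007) treats pointwise adaptation for regularly varying design densities. Antoniadis, Pensky and Sapatinas (2014) obtain integrated rates, adaptively up to logarithmic factors, when the density has a polynomial zero. Covariate shift is studied under doubling or local mass conditions by Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026). We know of no result that gives the cost of adaptation for a general design and weight.

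In this paper we find that cost, up to constants, for one covariate, Gaussian errors of known variances and a fixed degree. For local linear regression with an unknown bound on $|m''|$, we describe all the ways in which the maximal risk of an estimator can depend on that bound. A family of bandwidth selectors with one parameter matches every one of them. This gives a necessary and sufficient condition for selection to be free. Our benchmark is maximal risk over smoothness classes among all estimators, whereas Huang and Fan compare with the best constant bandwidth for one curve.

The lower bound uses the change of measure of Lepski and of Brown and Low. The comparison of candidate fits is of the type introduced by Goldenshluger and Lepski (2011). The new ingredient is Theorem 1, which makes the two meet by showing where, and by how much, the bandwidth should be enlarged.

Section 2 sets up local polynomial fitting. Section 3 treats the optimal bandwidth and the lower bound. Section 4 presents the selector, and Section 5 works out four examples. Proofs are in the Appendix.

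## 2 Local polynomial fitting

We observe
$$Y_i=m(X_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
All expectations are conditional on the design points. Fix a degree $p\ge0$ and a kernel $K$. For $x\in\mathbb R$ and $h>0$ put
$$\|g\|_{x,h}^2=\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big)\frac{g(X_i)^2}{\sigma_i^2}.$$
Call $h$ *admissible* at $x$ if the window $(x-h,x+h)$ contains at least $p+1$ distinct design points. The local polynomial estimator is then $\hat m(x,h)=\hat P(x)$, where $\hat P$ minimizes
$$\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big)\frac{\{Y_i-P(X_i)\}^2}{\sigma_i^2}$$
over polynomials of degree at most $p$.

Two quantities computed from the design will be used throughout:
$$v(x,h)=\max_{\deg P\le p,\ P\ne0}\frac{P(x)^2}{\|P\|_{x,h}^2},\qquad 
q(x,h)=\min_{P\text{ monic},\ \deg P=p}\|P\|_{x,h}^2. \tag{2.2}$$
For local linear regression, with $S_j=\sum_i\sigma_i^{-2}K((X_i-x)/h)(X_i-x)^j$, they are $v=S_2/(S_0S_2-S_1^2)$ and $q=S_2-S_1^2/S_0$.

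A *bandwidth function* is a measurable function $H$ such that $H(x)$ is admissible at every $x\in[0,1]$. It defines the curve estimate $\hat m_H(x)=\hat m(x,H(x))$.

## 3 The optimal bandwidth in finite samples

For a weight measure $w$, write $\|g\|^2=\int g^2\,dw$. The conditional weighted MISE of an estimator $T$ is
$$\mathrm{MISE}(T,m)=E_m\|T-m\|^2.$$

**Conditions (A):**

(A1) The design points lie in $[0,1]$, and at least $p+1$ of them are distinct.

(A2) The $\varepsilon_i$ are independent $N(0,1)$ variables, and the $\sigma_i>0$ are known.

(A3) The weight $w$ is a known probability measure on $[0,1]$.

(A4) The kernel is even, Lipschitz, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero elsewhere, with $K(0)=1$.

(A5) A number $a\in(0,1]$ is fixed. A *modulus* is a positive function $\omega$ on $(0,1]$ such that $\omega(h)/h^a$ is nondecreasing and $\omega(h)/h$ is nonincreasing. We set $\omega(h)=\omega(1)h^a$ for $h>1$.

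Throughout, $C$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $p$, $a$ and $K$.

Let $\mathcal F(\omega)$ be the class of $m\in C^p[0,1]$ with $|m^{(p)}(x)-m^{(p)}(y)|\le\omega(|x-y|)$ for $x\neq y$. The choice $\omega(h)=Mh^\alpha$, $a\le\alpha\le1$, gives the Hölder class of order $p+\alpha$. The case $p=\alpha=1$ is the class $|m''|\le M$. Put $D(g)=\sum_ig(X_i)^2/\sigma_i^2$, and define the minimax risk and the separation function by
$$R(\omega)=\inf_T\sup_{m\in\mathcal F(\omega)}\mathrm{MISE}(T,m),\qquad
\Omega_\omega(L)=\sup\{\|g\|^2:\ g\in\mathcal F(\omega),\ D(g)\le L\}.$$
The function $\Omega_\omega$ is the square of a modulus of continuity in the sense of Donoho and Liu (1991). Rescaling $g$ shows that
$$\Omega_\omega(\lambda L)\le\lambda\,\Omega_\omega(L),\qquad\lambda\ge1. \tag{3.1}$$

By Lemma 1 below, $\hat m(x,h)$ has variance at most $v$, and squared bias at most $\omega(h)^2qv$ on $\mathcal F(\omega)$. For a bandwidth function $H$, define
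$$\begin{aligned}
B_\omega(H)&=\int\omega(H(x))^2\,q(x,H(x))\,v(x,H(x))\,dw(x),\\
V(H)&=\int v(x,H(x))\,dw(x),\\
U(H)&=\max_{i}\int K\Big(\frac{X_i-x}{H(x)}\Big)v(x,H(x))\,dw(x).
\end{aligned}$$
The first two bound the integrated squared bias and variance. The third measures how much of the integrated variance comes from windows that share one observation. It controls large deviations: with probability at least $1-e^{-L}$, the integrated square error of $\hat m_H$ is at most a multiple of $B_\omega+V+LU$. We therefore study
$$Q_\omega(L)=\inf_H\{B_\omega(H)+V(H)+L\,U(H)\}. \tag{3.2}$$

**Theorem 1** *Under Conditions (A), for every modulus $\omega$ and every $L\ge0$,*
$$Q_\omega(L)\asymp R(\omega)+\Omega_\omega(L).$$

Since $U\le V$, it follows that
$$\Omega_\omega(L)\lesssim Q_\omega(L)\le(1+L)\,Q_\omega(0)\lesssim(1+L)\,R(\omega). \tag{3.3}$$

The case $L=0$ concerns known smoothness and is only a preliminary. There one may take the solution of $\omega(h)^2q(x,h)=1$. The substance of the theorem is the case of large $L$. Replacing the right side of this equation by $L$, as in pointwise adaptation, generally creates too much bias. The proof replaces it by a function $t(x)\ge1$. This function is large near at most $L$ locations and decays polynomially away from them, in a metric determined by the design.

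The next theorem identifies the relevant value of $L$.

**Theorem 2** *Assume Conditions (A), and let $T$ be any estimator with $\mathrm{MISE}(T,0)\le r$, where $r>0$. For every modulus $\omega$,*
$$\sup_{m\in\mathcal F(\omega)}\mathrm{MISE}(T,m)\ge\frac1{33}\Big[R(\omega)+\Omega_\omega\big(\log\{e+R(\omega)/r\}\big)\Big]. \tag{3.4}$$

## 4 A bandwidth selector

Call a modulus a *shape* if its value at 1 is 1. Suppose that $m\in\mathcal F(M\omega_0)$, where $M\in(0,\bar M]$ is unknown and $\omega_0$ is an unknown member of a set $\mathcal S$ of shapes. The inputs of the selector are $\mathcal S$, the finite bound $\bar M$, and a tolerance $r>0$.

Let $J$ be the smallest positive integer with $\bar M^22^{-2aJ}\le r$. Two shapes have the same *type* if the integers $\lfloor\log_2\omega_0(2^{-j})\rfloor$, $j=1,\dots,J$, agree. Let $N$ be the number of types in $\mathcal S$. There are three main cases.

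- If $\mathcal S$ has one member, then $N=1$, whatever the value of $\bar M$.
- If $\mathcal S=\{h^\alpha:a\le\alpha\le1\}$, then $N\le J^2$, because the $j$th integer changes at most $j-1$ times as $\alpha$ varies.
- If $\mathcal S$ contains all shapes, then $N\le2^J$, because successive integers decrease by 0 or 1.

For a modulus $\omega$ put
$$L(\omega)=3\log\{e+NQ_\omega(0)/r\},\qquad\Psi(\omega)=r+Q_\omega(L(\omega)).$$
Both are nondecreasing in $\omega$, and neither involves the responses.

**LOOP:** For each type, let $\omega^*$ be the pointwise infimum of the members of $\mathcal S$ of that type. It is again a shape.

**LOOP:** For each $l=0,1,\dots$ such that $G_l=\{0<M\le\bar M:\ 2^lr\le\Psi(M\omega^*)<2^{l+1}r\}$ is not empty:

**STEP 1:** Choose $M_l\in G_l$ with $2M_l\ge\sup G_l$. With $\omega=M_l\omega^*$ and $L=L(\omega)$, record a pair $(H,L)$ such that
$$B_\omega(H)+V(H)+LU(H)\le2Q_\omega(L).$$

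**END** of both loops. This gives finitely many pairs $(H_j,L_j)$.

**STEP 2:** With $\hat m_j=\hat m_{H_j}$ and $s_j=V(H_j)^{1/2}+\{2L_jU(H_j)\}^{1/2}$, compute
$$\Gamma_j=s_j+\max_k\Big\{\big\|(\hat m_j-\hat m_k)\,1\{H_k<H_j\}\big\|-s_k\Big\}_+ .$$

**STEP 3:** Select the bandwidth function $\hat H=H_{\hat\jmath}$, where $\hat\jmath$ is the first minimizer of $\Gamma_j$.

**Theorem 3** *Under Conditions (A), for every $\omega=M\omega_0$ with $\omega_0\in\mathcal S$ and $0<M\le\bar M$,*
$$\sup_{m\in\mathcal F(\omega)}\mathrm{MISE}(\hat m_{\hat H},m)\le C\Big[r+R(\omega)+\Omega_\omega\big(\log\{e+NR(\omega)/r\}\big)\Big]. \tag{4.1}$$

When only $M$ is unknown, Theorems 2 and 3 match.

**Corollary** *Assume Conditions (A) and $\mathcal S=\{\omega_0\}$. Write $R_M=R(M\omega_0)$, $\Omega_M=\Omega_{M\omega_0}$ and $R_0=\inf_{M>0}R_M$. Let $\rho_M(T)$ be the maximal MISE of $T$ over $\mathcal F(M\omega_0)$.*

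*(a) For every estimator $T$ there is an $r>0$ such that the selector with tolerance $r$ satisfies $\rho_M(\hat m_{\hat H})\le C\rho_M(T)$ for all $0<M\le\bar M$.*

*(b) The smallest possible inflation of the minimax risk is*
$$\inf_T\sup_{0<M\le\bar M}\frac{\rho_M(T)}{R_M}\ \asymp\ 1+\sup_{0<M\le\bar M}\frac{\Omega_M(\log\{e+R_M/R_0\})}{R_M},$$
*and the selector with $r=R_0$ attains this order.*

Thus, along any sequence of designs and weights, selection is free up to constants if and only if the right side in (b) stays bounded.

For unknown shapes, suppose that $n\ge3$, $\sigma_i\equiv\sigma$, $\bar M\le n\sigma$ and $r\ge\sigma^2/n$. Then $J\lesssim\log n$. For Hölder shapes, (3.4) and (4.1) have the same order on every class with $R(\omega)\ge r\log n$. For the set of all shapes they have the same order when $R(\omega)\ge rn^\gamma$, with constants that also depend on $\gamma>0$. Example 4 shows that $N$ cannot be removed from (4.1) in general.

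We have not optimized the constants, and we make no claim about the computational cost of Step 1.

## 5 Examples

In Examples 1 and 2 we take local linear regression with $\sigma_i=1$, $\omega_0(h)=h$, $\bar M=1$ and
$$X_i=(i/n)^{1/(1+b)},\qquad b\ge0.$$
These are the quantiles of a density proportional to $x^b$. Here $n\to\infty$, and constants may also depend on the fixed exponents $b$ and $\theta$.

Counting design points shows that, for $x\in[0,1]$ and $h\le1$,
$$q(x,h)\asymp nh^3(x+h)^b,\qquad v(x,h)\asymp\{nh(x+h)^b\}^{-1},$$
provided that $nh(x+h)^b$ is large.

We take $r=1/n$. By (4.1) with $M=n^{-1/2}$, straight lines are then estimated with MISE $O(1/n)$. At $M=1$ the logarithm in Theorems 2 and 3 is of order $L=\log n$. We call $\{R+\Omega(L)\}/R$ the *price* of selection. By Theorem 1, any $H$ bounds it from above and any admissible $g$ in the definition of $\Omega$ bounds it from below.

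**Example 1** Let $b=0$. Then $R\asymp n^{-4/5}$ for every $w$, by Lemma 4 below.

First let $w$ be uniform on $k$ equally spaced points. For $k\le L$, take $H=\{L/(kn)\}^{1/5}$. Then $U\lesssim(knH)^{-1}$, so $Q(L)\lesssim H^4$. A sum of $k$ bumps of width $H$ and height of order $H^2$ gives $\Omega(L)\gtrsim H^4$. For $k>L$, the choice $H=n^{-1/5}$ gives $LU\lesssim R$. The price is therefore of order
$$\max\{1,(\log n)/k\}^{4/5}.$$
Lepski's factor disappears exactly when $k\gtrsim\log n$.

Next let $w[0,u]=\{\log(e/u)\}^{-\theta}$ with $0<\theta<4/5$. Take $H=(L/n)^{1/5}$ on $[0,n^{-1/10}]$ and $H=n^{-1/5}$ elsewhere. The first region has weight of order $L^{-\theta}$, and the density of $w$ is at most $n^{1/10}$ on the second. Hence $Q(L)\lesssim RL^{4/5-\theta}$. One bump of width $(L/n)^{1/5}$ at the origin gives the matching lower bound. So every power of $\log n$ between $0$ and $4/5$ is the price for some fixed weight density, even with equally spaced data.

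**Example 2** Let $b>0$ and let $w$ be Lebesgue measure. Put $x_n=n^{-1/(5+b)}$. The solution of $h^2q(x,h)=1$ is $h_1(x)\asymp\{n(x+x_n)^b\}^{-1/5}$, and $R\asymp\int_0^1h_1^4$.

Since $U(h_1)\lesssim x_n^5$, we have $LU(h_1)\lesssim R$ when $b\le5/4$. When $b>5/4$, the solution of $h^2q(x,h)=L$ gives $Q(L)\lesssim(L/n)^{5/(5+b)}$. A bump of width $(L/n)^{1/(5+b)}$ at the origin gives the same order for $\Omega(L)$. The orders are as follows.

| Design | Minimax MISE | Price of selection |
|---|---|---|
| $b<5/4$ | $n^{-4/5}$ | $1$ |
| $b=5/4$ | $n^{-4/5}\log n$ | $1$ |
| $b>5/4$ | $n^{-5/(5+b)}$ | $(\log n)^{5/(5+b)}$ |

A logarithmic loss is thus unavoidable under ordinary unweighted MISE once the design density vanishes faster than $x^{5/4}$.

**Example 3** Let the design and degree be arbitrary, let $\sigma_i\equiv\sigma$, and let $w$ be the empirical distribution of the design. Then $\|g\|^2=\sigma^2D(g)/n$, so $\Omega_\omega(L)\le\sigma^2L/n$. Also $R(\omega)\gtrsim\sigma^2/n$ by Lemma 4. With $r=\sigma^2/n$, the bound (4.1) is at most
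$$C\{R(\omega)+\sigma^2n^{-1}\log N\}.$$
For this criterion, adaptation to $M$ is free for every design.

**Example 4** Let $p=1$, $a=1/2$, and let $N$ be large. For $k=1,\dots,N$ put
$$x_k=\frac k{N+1},\quad h_k=2^{-4N^2k},\quad\omega_k(h)=2^{-Nk^2}h^{1-k/(2N)},\quad\gamma_k=\frac{h_k\,\omega_k(h_k)}{(\log N)^{1/2}}.$$
Take one observation of variance $\gamma_k^2$ at $x_k$, and one of variance $\gamma_k^2/N$ at each of $x_k\pm h_k$. Give $x_k$ the weight $r/\gamma_k^2$, where $r$ makes the total weight 1.

On $\mathcal F(\omega_j)$, estimate $m(x_j)$ by the response at $x_j$, and every other $m(x_k)$ by the mean of its two neighbors. Since $\omega_j(h_k)=2^{-N(j-k)^2}\omega_k(h_k)$, this shows that $R(\omega_j)\lesssim r$. By (3.3), the right side of (4.1) would be $O(r)$ without the factor $N$, and it is $O(r\log N)$ with it.

For a small constant $c$, the class $\mathcal F(\omega_j)$ contains a bump $g_j$ supported in $(x_j-h_j,x_j+h_j)$ with $g_j(x_j)=c\gamma_j(\log N)^{1/2}$. These bumps have disjoint supports, $D(g_j)=c^2\log N$ and $\|g_j\|^2=c^2r\log N$. By Fano's inequality, every estimator has MISE at least of order $r\log N$ at one of them.

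## 6 Appendix

Put $\kappa=K(1/2)$. A modulus $\omega$ is fixed until the end of the proof of Theorem 2. We begin with four lemmas.

**Lemma 1** *Let $h$ be admissible at $x$, and write $q=q(x,h)$ and $v=v(x,h)$.*

*(a) If $\deg P\le p$ and $|y-x|\le h$, then $P(y)^2\le4^{p+1}h^{2p}\|P\|_{x,h}^2/q$. In particular, $qv\le4^{p+1}h^{2p}$.*

*(b) If $x\in[0,1]$ and $m\in\mathcal F(\omega)$, then $\hat m(x,h)$ has variance at most $v$ and squared bias at most $\omega(h)^2qv$. Moreover,*
$$|m(x)|\le v^{1/2}\{\|m\|_{x,h}+\omega(h)q^{1/2}\}. \tag{6.1}$$

**Proof:** Let $\pi_0,\dots,\pi_p$ be the monic orthogonal polynomials for $\|\cdot\|_{x,h}$. Their zeros lie in the convex hull of the design points in the window, so $|\pi_j(y)|\le(2h)^j$. Also
$$q=\|\pi_p\|_{x,h}^2\le\|(\cdot-x)^{p-j}\pi_j\|_{x,h}^2\le h^{2(p-j)}\|\pi_j\|_{x,h}^2 .$$
Part (a) now follows from $P(y)^2\le\|P\|_{x,h}^2\sum_j\pi_j(y)^2/\|\pi_j\|_{x,h}^2$.

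For (b), let $z_1,\dots,z_p$ be the zeros of $\pi_p$. Newton's interpolation formula gives $m(y)=P_0(y)+\pi_p(y)f(y)$. Here $\deg P_0<p$, and $f(y)$ is the divided difference $m[z_1,\dots,z_p,y]$. (For $p=0$, $P_0=0$ and $f=m$.) By the Hermite–Genocchi formula, $p!f(y)$ is an average of $m^{(p)}(\theta_0y+\sum_j\theta_jz_j)$ over the simplex. Hence $|f(y)-f(x)|\le\omega(h)$ for $y\in[0,1]$ in the window. The polynomial $P=P_0+f(x)\pi_p$ therefore satisfies
$$P(x)=m(x),\qquad\|m-P\|_{x,h}^2\le\omega(h)^2q.$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $p$ in $\|\cdot\|_{x,h}$. By (2.2), for any function or vector of responses $g$,
$$|\Pi g(x)|^2\le v\,\|g\|_{x,h}^2. \tag{6.2}$$
The bias is $\Pi m(x)-m(x)=\Pi(m-P)(x)$. This gives the bias bound and (6.1).

Finally, $v=e_0^TS^{-1}e_0$, where $S=(S_{j+k})_{0\le j,k\le p}$ and $e_0=(1,0,\dots,0)^T$. The variance is $e_0^TS^{-1}\tilde SS^{-1}e_0$, where $\tilde S$ is formed with $K^2$ in place of $K$. Since $K^2\le K$, it is at most $v$. $\square$

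The minimum defining $q$ may be restricted to the compact set of monic polynomials with all zeros in $[0,1]$. Thus $q$ is jointly continuous on $\mathbb R\times(0,\infty)$. It is also bounded, nondecreasing in $h$, and positive exactly for admissible $h$. Consequently, for every $x\in\mathbb R$ and $t>0$, the equation
$$\omega(h)^2q(x,h)=t$$
has a unique solution $h_t(x)$, which is continuous in $(x,t)$. We call $t$ the *level*. Every admissible bandwidth equals $h_t(x)$ for some $t$. Write $v_t(x)=v(x,h_t(x))$, and note that it is nonincreasing in $t$.

Put $A=2\max(2,\kappa^{-1/(2a)})$ and $\eta=1/(6A)$. Define
$$I(z,t)=\{x:|x-z|\le\eta h_t(z)\},\qquad I^*(z,t)=\{x:|x-z|\le2\eta h_t(z)\}.$$

**Lemma 2**

*(a) If $|x-y|\le h_t(x)/A$, then $h_t(x)/A\le h_t(y)\le Ah_t(x)$.*

*(b) If $t\le t'$, then $h_t\le h_{t'}\le(t'/t)^{1/(2a)}h_t$.*

*(c) For all $x,y,t,t'$,*
$$K\Big(\frac{y-x}{h_t(x)}\Big)\le C\max(1,t/t')\Big\{\frac{h_{t'}(y)}{h_t(x)}\Big\}^a .$$

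*(d) If $t\le t'$, then $\int_{I(z,t')}dx/h_t(x)\le C(t'/t)^{1/(1+2a)}$.*

**Proof:** (a) For any $x,y$, let $h=h_t(x)$ and $h'=(A/2)(h+|x-y|)$. The window of $(x,h)$ lies within $h'/2$ of $y$, so $q(y,h')\ge\kappa q(x,h)$. Also $\omega(h')^2\ge\omega(h)^2/\kappa$. Hence $h_t(y)\le(A/2)\{h_t(x)+|x-y|\}$. This inequality, and the one with $x$ and $y$ exchanged, give (a).

(b) Multiplying $h$ by $\lambda\ge1$ multiplies $\omega(h)^2q(x,h)$ by at least $\lambda^{2a}$.

(c) Let $k$ denote the left side, and let $s=h_{t'}(y)/h_t(x)$. We may assume $s\le1$. Let $\ell$ be the Lipschitz constant of $K$. On the window of $(y,h_{t'}(y))$, the kernel centered at $x$ is at least $k-\ell s$. Therefore
$$k-\ell s\le\frac{q(x,h_t(x))}{q(y,h_{t'}(y))}\le\frac t{t'}\,s^{2a}.$$
Both $s$ and $s^{2a}$ are at most $s^a$, and (c) follows.

(d) Let $h=h_{t'}(z)$ and $E_u=\{x\in I(z,t'):h_t(x)\le uh\}$. For $u\le1/4$, take a maximal set $x_1,\dots,x_k$ in $E_u$ with mutual distances at least $2uh$. Their windows at level $t$ are disjoint and lie within $h/2$ of $z$. Thus
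$$\frac{t'}{\omega(h)^2}=q(z,h)\ge\kappa\sum_{j=1}^kq(x_j,h_t(x_j))\ge\frac{\kappa kt}{u^{2a}\omega(h)^2}.$$
The Lebesgue measure of $E_u$ is at most $4uhk$, and it never exceeds $h$. Hence $|E_u|\le Ch\min\{1,(t'/t)u^{1+2a}\}$ for all $u>0$. The integral in (d) equals $h^{-1}\int_0^\infty|E_u|u^{-2}du$, which gives the bound. $\square$

Define the *load* of a pair $(z,t)$ by
$$\Lambda(z,t)=\int_{I(z,t)}v_t(x)\,dw(x).$$

**Lemma 3** *There is a constant $C_1=C_1(p,a,K)$ with the following property. For every $z\in\mathbb R$ and $t>0$ there is a $g\in\mathcal F(\omega/2)$, vanishing outside $I^*(z,t)$, such that*
$$D(g)\le t,\qquad\|g\|^2\ge t\,\Lambda(z,t)/C_1.$$
*Moreover,*
$$t\,v_t(x)\le4C_1\,t'v_{t'}(x)\qquad\text{for }x\in[0,1],\ 0<t\le t'. \tag{6.3}$$

**Proof:** Write $h=h_t(z)$, $I=I(z,t)$ and $I^*=I^*(z,t)$. On polynomials of degree at most $p$, define a Euclidean norm by
$$\|P\|_*^2=\frac1t\sum_{X_i\in I^*}\frac{P(X_i)^2}{\sigma_i^2}+\frac1{h^{2p+1}\omega(h)^2}\int_{I^*}P(y)^2dy .$$
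For $x\in I$, choose $P_x$ with $\|P_x\|^2_{x,h_t(x)}=t$ and $P_x(x)^2=tv_t(x)$. By Lemma 2(a), $h_t(x)\asymp h$ and $I^*$ lies within $h_t(x)/2$ of $x$. So the first term of $\|P_x\|_*^2$ is at most $1/\kappa$. By Lemma 1(a), $|P_x|\lesssim h^p\omega(h)$ on $I^*$. Thus $\|P_x\|_*\lesssim1$.

Let $\psi_0,\dots,\psi_p$ be an orthonormal basis for $\|\cdot\|_*$. Then $tv_t(x)\lesssim\sum_j\psi_j(x)^2$ on $I$. Hence one member $\psi$ satisfies $\int_I\psi^2dw\gtrsim t\Lambda(z,t)$.

Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. Put $g(y)=c\,\psi(y)\phi((y-z)/(\eta h))$, where $0<c\le1$. Then $D(g)\le t$. By equivalence of norms on polynomials, $|g^{(k)}|\le Cc\,h^{p-k}\omega(h)$ for $k=p,p+1$. Therefore
$$|g^{(p)}(x)-g^{(p)}(y)|\le Cc\,\omega(h)\min(1,|x-y|/h)\le Cc\,\omega(|x-y|).$$
A small constant $c$ gives the first assertion.

For (6.3), apply that assertion with $z=x$ and with $w$ the point mass at $x$. Then $tv_t(x)\le C_1g(x)^2$. By (6.1) at bandwidth $h_{t'}(x)$, $g(x)^2\le4t'v_{t'}(x)$. $\square$

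A signed sum of functions from Lemma 3 with disjoint intervals $I^*$ belongs to $\mathcal F(\omega)$, because any two points meet at most two of the supports.

**Lemma 4** *$R(\omega)\asymp\int v_1\,dw\ge(\sum_i\sigma_i^{-2})^{-1}$.*

**Proof:** Lemma 1(b) with $H=h_1$ gives $R(\omega)\le2\int v_1dw$. The last inequality follows by taking $P=1$ in (2.2).

For the lower bound on $R(\omega)$, take a minimal finite cover of $[0,1]$ by interiors of intervals $I(z_k,1)$. No point lies in three of these interiors. By Lemma 2(a), intersecting intervals $I^*(z_k,1)$ have comparable lengths, so each meets a bounded number of the others. They can therefore be split into a bounded number of disjoint families. One family has $\sum_k\Lambda(z_k,1)\gtrsim\int v_1dw$.

For this family take the functions $g_k$ of Lemma 3. Let $m=\sum_k\theta_kg_k$ with independent uniform signs $\theta_k$. The data reduce by sufficiency to independent $N(\theta_kD(g_k)^{1/2},1)$ variables. Since $D(g_k)\le1$, the expected posterior variance of each sign is bounded below by a positive absolute constant. The Bayes risk is thus at least a multiple of $\sum_k\|g_k\|^2\gtrsim\int v_1dw$. $\square$

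**Proof of Theorem 1:** For any $H$, Lemma 1(b) gives $R(\omega)\le B_\omega(H)+V(H)$. Exchanging sum and integral gives
$$\int v(x,H(x))\,\|g\|_{x,H(x)}^2\,dw(x)\le U(H)\,D(g). \tag{6.4}$$
With (6.1), this yields $\Omega_\omega(L)\le2B_\omega(H)+2LU(H)$. Hence $R(\omega)+\Omega_\omega(L)\le3Q_\omega(L)$.

Taking $H=h_1$ shows that $Q_\omega(L)\le(2+L)\int v_1dw<\infty$. By Lemma 4 this proves the theorem for $L\le1$. For $L>1$ we construct $H$ in five steps. Put $u_0=C_1\Omega_\omega(L)/L$.

*Step 1: Heavy pairs.* Call $(z,t)$ *heavy* if $t\ge1$ and $\Lambda(z,t)>u_0$. We claim that any finite family of heavy pairs with disjoint intervals $I^*$ has total level $\bar t=\sum_st_s<L$. Otherwise, take the functions $g_s$ of Lemma 3 and put $g=(L/\bar t)^{1/2}\sum_sg_s$. Then $g\in\mathcal F(\omega)$, $D(g)\le L$ and $\|g\|^2>Lu_0/C_1=\Omega_\omega(L)$, which is impossible.

Now select heavy pairs $(z_s,t_s)$ successively, as in Vitali's covering lemma. At each stage consider the heavy pairs whose $I^*$ misses those already selected. Choose one whose level exceeds half the supremum of their levels. By the claim, this supremum is finite, the process stops, and
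$$\sum_st_s<L. \tag{6.5}$$
For any heavy pair $(z,t)$, the first selected pair whose $I^*$ meets $I^*(z,t)$ satisfies $t<2t_s$.

*Step 2: The level function.* Define
$$d_t(x,y)=\Big|\int_x^y\frac{du}{h_t(u)}\Big|.$$
This metric is nonincreasing in $t$. By Lemma 2(a),
$$y\in I^*(x,t)\ \Rightarrow\ d_t(x,y)\le1/3,\qquad d_t(x,y)\le\eta/A\ \Rightarrow\ y\in I(x,t). \tag{6.6}$$
Put $\nu=2+1/a$ and $T_s=2^{\nu+1}t_s$. Define the continuous functions
$$\tau_s(x)=T_s\{1+d_{T_s}(z_s,x)\}^{-\nu},\qquad t(x)=\max\{1,\max_s\tau_s(x)\},\qquad H(x)=h_{t(x)}(x).$$
If there are no heavy pairs, then $t(x)\equiv1$.

Let $(z,t)$ be heavy, and take $s$ as at the end of Step 1. The intervals $I^*(z,T_s)$ and $I^*(z_s,T_s)$ meet, so $d_{T_s}(z_s,z)\le1$. Hence $t(z)\ge\tau_s(z)\ge2t_s>t$. It follows that $(z,t(z))$ is never heavy:
$$\Lambda(z,t(z))\le u_0\qquad\text{for all }z\in\mathbb R. \tag{6.7}$$

Next we bound the total cost of raising the level. By (6.6), for $j=0,1,\dots$ the set $\{x:j\le d_{T_s}(z_s,x)<j+1\}$ is covered by a bounded number of intervals $I(\cdot,T_s)$. On this set, $T_s(2+j)^{-\nu}\le\tau_s\le T_s(1+j)^{-\nu}$. By Lemma 2(b) and (d), the integral of $\tau_s(x)/h_{\tau_s(x)}(x)$ over the set is at most
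$$CT_s(1+j)^{-\nu}(2+j)^{\nu/(1+2a)}\lesssim T_s(1+j)^{-2}.$$
Summing over $j$ and $s$, and using (6.5), we obtain
$$\int_{\{t(z)>1\}}\frac{t(z)}{H(z)}\,dz\lesssim L. \tag{6.8}$$

*Step 3: Regularity of $H$.* For all $x$ and $y$,
$$t(y)\ge t(x)\{1+d_{t(x)}(x,y)\}^{-\nu}. \tag{6.9}$$
This is clear if $t(x)=1$. Otherwise $t(x)=\tau_s(x)\le T_s$ for some $s$, and (6.9) follows from the triangle inequality and $d_{T_s}\le d_{t(x)}$.

Suppose that $|x-z|\le\eta H(z)$. Then $d_{t(z)}(x,z)\le1$, so $t(x)\ge2^{-\nu}t(z)$. If $t(x)\ge t(z)$, then also $d_{t(x)}(x,z)\le1$, so $t(z)\ge2^{-\nu}t(x)$. With Lemma 2(a) and (b), this gives
$$|x-z|\le\eta H(z)\quad\Rightarrow\quad2^{-\nu}\le t(x)/t(z)\le2^\nu\ \text{ and }\ H(x)\asymp H(z). \tag{6.10}$$

Now let $x,y$ be any points with $k=K((y-x)/H(x))>0$. For $u$ between $x$ and $y$ we have $K((u-x)/H(x))\ge k$. Lemma 2(c), with both levels equal to $t(x)$, gives $h_{t(x)}(u)\gtrsim k^{1/a}H(x)$. Since $|x-y|<H(x)$, it follows that $d_{t(x)}(x,y)\lesssim k^{-1/a}$. Then (6.9) gives $t(x)/t(y)\lesssim k^{-\nu/a}$.

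A second use of Lemma 2(c), with levels $t(x)$ and $t(y)$, yields $k\lesssim k^{-\nu/a}\{H(y)/H(x)\}^a$. Thus, with $\delta=a/(1+\nu/a)$,
$$K\Big(\frac{y-x}{H(x)}\Big)\lesssim\Big\{\frac{H(y)}{H(x)}\Big\}^{\delta}. \tag{6.11}$$

*Step 4: An averaging inequality.* For $x\in[0,1]$ with $|x-z|\le\eta H(z)$, we have $v_{t(x)}(x)\lesssim v_{t(z)}(x)$. This follows from monotonicity if $t(x)\ge t(z)$, and from (6.3) and (6.10) otherwise. By (6.7),
$$\int_{|x-z|\le\eta H(z)}v(x,H(x))\,dw(x)\lesssim u_0 .$$
By (6.10), every $z$ within a sufficiently small multiple of $H(x)$ from $x$ satisfies $H(z)\asymp H(x)$ and $|x-z|\le\eta H(z)$. Hence $\int1\{|x-z|\le\eta H(z)\}\,dz/H(z)\gtrsim1$ for every $x$.

Let $f$ and $f^*$ be nonnegative measurable functions with $f(x)\le f^*(z)$ whenever $|x-z|\le\eta H(z)$. Fubini's theorem now gives
$$\int f(x)\,v(x,H(x))\,dw(x)\lesssim u_0\int_{\mathbb R}\frac{f^*(z)}{H(z)}\,dz. \tag{6.12}$$

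*Step 5: Conclusion.* We have $V(H)\le B_\omega(H)=\int t(x)v(x,H(x))\,dw(x)$. The set $\{t(x)\le2^\nu\}$ contributes at most $2^\nu\int v_1dw$. For the rest, apply (6.12) with
$$f(x)=t(x)1\{t(x)>2^\nu\},\qquad f^*(z)=2^\nu t(z)1\{t(z)>1\},$$
as (6.10) permits. By (6.8) and Lemma 4,
$$B_\omega(H)+V(H)\lesssim R(\omega)+u_0L .$$

Finally, fix $y$ and let $f(x)=K((y-x)/H(x))$. If $f(x)>0$, then $H(x)\gtrsim H(y)$. Indeed, either $|x-y|\le\eta H(y)$ and (6.10) applies, or $H(x)>|x-y|>\eta H(y)$. If in addition $|x-z|\le\eta H(z)$, then $H(z)\asymp H(x)\gtrsim H(y)+|z-y|$. By (6.11) we may therefore take
$$f^*(z)=C\{H(y)/H(z)\}^\delta\,1\{CH(z)\ge H(y)+|z-y|\}.$$
For this function,
$$\int\frac{f^*(z)}{H(z)}\,dz\lesssim\int\frac{H(y)^\delta}{\{H(y)+|z-y|\}^{1+\delta}}\,dz=\frac2\delta .$$
Taking $y=X_i$ in (6.12) gives $U(H)\lesssim u_0$. Since $u_0L=C_1\Omega_\omega(L)$, the theorem follows. $\square$

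**Proof of Theorem 2:** Let $\rho$ be the left side of (3.4), which we may assume finite. Write $R=R(\omega)$ and $L=\log(e+R/r)$. Then $\rho\ge R>0$.

Suppose that some $g\in\mathcal F(\omega)$ has $D(g)\le L/2$ and $\|g\|^2>16\rho$. Let $\mathcal E$ be the event $\|T\|\ge\|g\|/2$. By Markov's inequality,
$$P_g(\mathcal E)\ge\frac34,\qquad P_0(\mathcal E)\le\frac{4\min(r,\rho)}{\|g\|^2}\le\frac14\min(1,r/R).$$
The likelihood ratio of $P_g$ to $P_0$ has second moment $e^{D(g)}$ under $P_0$. The Cauchy–Schwarz inequality gives
$$\frac9{16}\le P_0(\mathcal E)\,e^{D(g)}\le\frac14\min(1,r/R)\,(e+R/r)^{1/2}\le\frac{(e+1)^{1/2}}4<\frac12,$$
a contradiction. Hence $\Omega_\omega(L/2)\le16\rho$. By (3.1), $R+\Omega_\omega(L)\le33\rho$. $\square$

**Proof of Theorem 3:** We first control the noise. Write $U_j=U(H_j)$ and $\xi_j=\hat m_j-E\hat m_j$. By Lemma 1(b), $E\|\xi_j\|\le V(H_j)^{1/2}$. By (6.2) and (6.4), the linear map $\varepsilon\mapsto\xi_j$ satisfies $\|\xi_j\|^2\le U_j\sum_i\varepsilon_i^2$.

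A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp\{-u^2/(2\lambda^2)\}$ (Boucheron, Lugosi and Massart (2013), Theorem 5.6). Hence
$$P(\|\xi_j\|>s_j+u)\le\exp\{-L_j-u^2/(2U_j)\},\qquad u\ge0.$$
So $\zeta=\max_j(\|\xi_j\|-s_j)_+$ satisfies $E\zeta^2\le2\sum_jU_je^{-L_j}$.

Consider the candidate $j$ built from $\omega'=M_l\omega^*$. Put $y=e+NQ_{\omega'}(0)/r$, so that $L_j=3\log y\ge3$. By Step 1 of the selector and (3.3),
$$U_j\le2Q_{\omega'}(L_j)/L_j\le3Q_{\omega'}(0)\le3ry/N .$$
Also $2^l\le\Psi(\omega')/r\le1+(1+L_j)y\lesssim y^2$. Thus $U_je^{-L_j}\lesssim2^{-l}r/N$. Summing over $l$ and the $N$ types gives
$$E\zeta^2\lesssim r. \tag{6.13}$$

Next we compare the fits. Let $m\in\mathcal F(\omega)$, and put
$$b_j=\Big\|\max_k\,|E\hat m_k-m|\,1\{H_k\le H_j\}\Big\|,\qquad\Delta_{jk}=\big\|(\hat m_j-\hat m_k)1\{H_k<H_j\}\big\|.$$
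Lemma 1(b) and (6.3) give $b_j^2\lesssim B_\omega(H_j)$. Since $\Delta_{jk}\le2b_j+s_j+s_k+2\zeta$, we have $\Gamma_j\le2(b_j+s_j+\zeta)$. Two fits agree wherever their bandwidths agree, so
$$\|\hat m_j-\hat m_k\|\le\Delta_{jk}+\Delta_{kj}\le\Gamma_j+\Gamma_k .$$
Therefore, for every $j$,
$$\|\hat m_{\hat H}-m\|\le2\Gamma_j+\|\hat m_j-m\|\le5(b_j+s_j+\zeta).$$
With (6.13), this yields
$$\mathrm{MISE}(\hat m_{\hat H},m)\lesssim r+B_\omega(H_j)+V(H_j)+L_jU_j . \tag{6.14}$$

It remains to choose $j$. Let $\omega=M\omega_0$, and let $\omega^*$ correspond to the type of $\omega_0$. Then $\omega^*\le\omega_0$. For $2^{-i}\le h\le2^{-i+1}$ with $1\le i\le J$,
$$\omega_0(h)\le2\omega_0(2^{-i})\le4\omega^*(2^{-i})\le4\omega^*(h),$$
and the two shapes agree for $h\ge1$.

Take $l$ with $M\in G_l$, and let $j$ be the candidate built from $\omega'=M_l\omega^*$. Then $\omega\le8\omega'$ on $[2^{-J},\infty)$. For $h<2^{-J}$, Lemma 1(a) gives $\omega(h)^2qv\lesssim\bar M^22^{-2aJ}\le r$. Hence $B_\omega(H_j)\le64B_{\omega'}(H_j)+Cr$.

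The right side of (6.14) is therefore at most a multiple of
$$\Psi(\omega')\le2\Psi(M\omega^*)\le2\Psi(\omega).$$
By Theorem 1, $\Psi(\omega)\lesssim r+R(\omega)+\Omega_\omega(L(\omega))$ and $L(\omega)\lesssim\log\{e+NR(\omega)/r\}$. Now (3.1) gives (4.1). $\square$

**Proof of the Corollary:** (a) If $r=\mathrm{MISE}(T,0)$ is positive and finite, apply Theorems 2 and 3 with this $r$, noting that $r\le\rho_M(T)$. If $r=0$, then $T=0$ almost surely under every $m$. In that case $\rho_M(T)=\infty$, because each class contains all constants. The same is true if $r=\infty$, and then there is nothing to prove.

(b) By Lemma 4, $R_0>0$. Theorem 3 with $r=R_0$ gives the upper bound.

Conversely, suppose that $\rho_M(T)\le\lambda R_M$ for all $0<M\le\bar M$. Then $\lambda\ge1$ and $\mathrm{MISE}(T,0)\le\lambda R_0$. Put $L'=\log\{e+R_M/(\lambda R_0)\}$. Theorem 2 gives $\Omega_M(L')\le33\lambda R_M$. Since $\log(e+R_M/R_0)\le L'+\log\lambda$, (3.1) and (3.3) yield
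$$\Omega_M(\log\{e+R_M/R_0\})\le2\Omega_M(L')+2\Omega_M(\log\lambda)\lesssim\lambda R_M.\qquad\square$$
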